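\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}

\title{\LARGE\bfseries Differential Games with Partial Signal Revelation:
Hamilton-Jacobi-Isaacs Equations and a Criterion for the Existence of Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{mdef}{Definition}[section]
\newtheorem{mlem}{Lemma}[section]
\newtheorem{mprps}{Proposition}[section]
\newtheorem{mthm}{Theorem}[section]
\newtheorem{mcor}{Corollary}[section]
\newtheorem{mrmk}{Remark}[section]
\newtheorem{massum}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm c}
\newcommand{\ds}{\mathrm d}
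\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We study a zero-sum differential game whose initial position has a density and is
hidden from both players. The dynamics is $C^2$ and crosses a hyperplane
transversally. At the crossing, only a function of the state is made public. We allow
one signal with an arbitrary Borel message, or any number of signals with finitely
many messages and random resets. Under Isaacs' condition, the upper and lower values
are the same in pure and in random strategies, and they are the unique viscosity
solutions of Hamilton-Jacobi-Isaacs equations which are nonlinear in the probability
flux through the hyperplane. They need not be equal. For separated dynamics, we give a
necessary and sufficient condition on the crossing speed for the value to exist for
all separated costs, discount rates and densities. We also prove that a limit value
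exists when signals are dated by a clock of vanishing step, and when the game is
played in stages of vanishing duration. These two limits and the upper and lower
values can be four different numbers.
\end{abstract}

\section*{Introduction}
This paper concerns two-person zero-sum differential games whose state is hidden from
both players and is partly disclosed when it reaches a threshold. The state
$z=(x,y)\in\R^n\times\R$ obeys
\begin{equation}\label{dyn}
 \dot x(t)=f\big(z(t),u(t),v(t)\big),\qquad \dot y(t)=g\big(z(t),u(t),v(t)\big),
\end{equation}
where the controls take their values in compact metric spaces $\U$ and $\V$. Player 1
chooses $u$ and pays to Player 2, who chooses $v$, the amount
\begin{equation}\label{cost}
 \int_0^\infty e^{-\lambda t}\ell\big(z(t),u(t),v(t)\big)\,dt,\qquad\lambda>0 .
\end{equation}

Let $\rho$ be a probability density on $\Omega=\R^n\times(-\infty,0)$, let $\sigma$
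map $\R^n$ to a set $S$ of messages, and let $N\in\{1,2,\dots,\infty\}$. The game
$\G_N(\rho)$ has the following rules, which both players know.
\begin{enumerate}
\item The initial position is drawn with density $\rho$ and is kept secret.
\item Each player observes and remembers the past controls.
\item When $y$ reaches $0$, the message $\sigma(x)$ is announced publicly.
\item If this was the $N$-th signal, the motion goes on and no other signal is sent.
Otherwise $y$ is reset to a secret negative level, drawn independently with a density
$r$, and rule 3 applies again.
\end{enumerate}
For $N=1$ and $\sigma(x)=x$ this is the revelation mechanism of Wu \cite{Wu25}. When
$\sigma$ is constant, the signal is a bare alarm.

Repeated games with symmetric incomplete information have a value under general public
signals (Kohlberg and Zamir \cite{KZ}, Forges \cite{Fo}; see also \cite{NS}). For
differential games, existence of value under Isaacs' condition was proved without
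signals by Cardaliaguet and Quincampoix \cite{CQ}. Wu introduced revelation at a
hitting time, first for finitely many initial positions \cite{Wu18,Wu21} and then for
compactly supported priors \cite{Wu25}. In \cite{Wu25} the signal discloses the whole
state, and $g$ does not depend on $x$. It is natural to ask whether, as in repeated
games, the value exists whatever the message is.

We show that it does not, and we identify the obstruction. Let
$\gamma(x,u,v)=g(x,0,u,v)$ be the crossing speed, and let $\rho_t$ be the density of
the states which have not yet produced a signal. The states that produce one at time
$t$ are distributed according to the flux $\gamma(x,u(t),v(t))\rho_t(x,0)$. Thus the
controls in use at the instant of the signal determine what the signal means. If
$\Psi(m)$ is the upper value of the game that follows a flux $m$, the upper value of
$\G_N$ solves
\begin{equation}\label{introHJI}
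 \lambda V(\rho)=\min_{u\in\U}\max_{v\in\V}\Big\{\big\langle DV(\rho),-\dv(F\rho)\big\rangle
 +\int_\Omega\ell\rho\,dz+\Psi\big(\gamma(\cdot,u,v)\rho(\cdot,0)\big)\Big\},
\end{equation}
where $F=(f,g)$. Isaacs' condition concerns the first two terms. The third one is in
general nonlinear in $\gamma$.

We assume that $F$ is $C^2$ with bounded derivatives, that $\gamma$ is bounded away
from $0$, that Isaacs' condition holds, and that $S$ is finite if $N\ge2$. Unlike
\cite{Wu25}, we only treat priors with a density. Our results are the following.
\begin{itemize}
\item The upper value is the unique viscosity solution of \eqref{introHJI}, and the
lower value is that of the max-min equation. Random strategies change neither of them
(Theorem \ref{thm_char}). No boundary condition is needed.
\item Suppose that $F$ is separated in $u$ and $v$. The value exists for all separated
costs, discount rates and densities if and only if, on almost every level set of
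$\sigma$, the speed $\gamma$ is independent of $u$, or is independent of $v$, or is
the product of a function of $x$ and a function of $(u,v)$ (Theorem \ref{thm_crit}).
Each of the two features of \cite{Wu25} recalled above implies the third alternative.
\item If signals are dated by a clock of step $h$, the upper and lower values have a
common limit as $h\to0$. The same is true, in random strategies, for the repeated game
with stage duration $h$. Each limit solves an equation like \eqref{introHJI} (Theorem
\ref{thm_char}). In an example with $n=1$, these two limits and the upper and lower
values are pairwise distinct (Corollary \ref{cor_ex}).
\end{itemize}

Several ingredients come from earlier work. Weighting a prior by a rate of arrival is
Bayes' rule for point processes \cite{Br}. The use of a coercive functional in the
definition of viscosity solutions follows \cite{Is}. Our existence proof is the method
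of monotone schemes \cite{BS}, and our strategies use proximal aiming \cite{KS,CLS}.
Mixed Hamiltonians appear as limits of discretized games in \cite{BLQ,So}; see
\cite{No} for finite state spaces with public signals. An equation on sub-probability
measures, for the control of absorbed diffusions, is studied in \cite{CJS}. It has no
flux term of the above kind.

Section 1 contains the assumptions and the flux formula. Section 2 defines the
strategies and splits the cost at the first signal. Section 3 treats the equations,
and Section 4 identifies their solutions with the values. Section 5 proves the
criterion and gives the example.

\section{Preliminaries and Assumptions}
We write $L^1_+(X)$ for the nonnegative integrable functions on $X$, which we identify
with measures, and $\Delta(X)$ for the Borel probability measures on $X$. The image of
$m$ under $\sigma$ is $\sigma\sharp m$. The scalar product and the norm of
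$L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The sets $\mathcal U$
and $\mathcal V$ of measurable controls carry the $L^1_{loc}$ topology.

\subsection{Dynamics and Payoff}
The following assumptions and Isaacs' condition \eqref{IC} are in force throughout.
\begin{massum}\label{ass}
\begin{enumerate}[label=\roman*)]
\item $F=(f,g)$ is bounded and continuous, and is $C^2$ in $z$ with bounded first and
second derivatives.
\item $\gamma(x,u,v)=g(x,0,u,v)$ is bounded below by a positive constant.
\item $\ell$ is bounded, continuous, and Lipschitz in $z$ uniformly in $(u,v)$.
\item $S$ is a standard Borel space and $\sigma$ is Borel. If $N\ge2$, then $S$ is
finite and $r$ is supported in $(-\infty,-y_*]$ for some $y_*>0$.
\end{enumerate}
\end{massum}
Put $\Lambda=\|\ell\|_\infty/\lambda$. If $N\ge2$, two signals are at least
$t_*=y_*/\|g\|_\infty$ apart. Let $J_0(z,u,v)$ be the cost \eqref{cost} from $z$ in
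the absence of resets. It is bounded by $\Lambda$. By Gr\"onwall's inequality and
discounting, it is uniformly continuous in $z$, uniformly in the controls.

Let $\theta_{uv}=(F(\cdot,u,v),\ell(\cdot,u,v))$, and let $\Theta$ be the closed
convex hull of these pairs for locally uniform convergence. It is compact and
metrizable. An element $\theta\in\Theta$ has components $F_\theta,\ell_\theta$ and a
crossing speed $\gamma_\theta$. The fields $F_\theta$ are bounded in $C^{1,1}$, and the
speeds $\gamma_\theta$ satisfy ii).

A pair of controls defines the path $\theta(t)=\theta_{u(t)v(t)}$ for almost every $t$.
We choose for $\theta(t)$ the left derivative of $\int_0^t\theta$ where it exists, and
a fixed element elsewhere. Then $\theta(t)$ is a Borel function of $(t,u,v)$ which
depends only on the controls on $[0,t]$.

\subsection{Densities and Flux}
Let $\D$ be the set of nonnegative Lipschitz functions $\rho$ on $\overline\Omega$ with
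compact support and $\|\rho\|_1\le1$. They need not vanish at $y=0$. Set $R(0)=0$ and
\[
 R(\rho)=\log\big(1+\|\rho\|_\infty+\mathrm{Lip}\,\rho\big)+\sup\{|z|:\rho(z)>0\},
 \qquad \D_M=\{\rho\in\D:R(\rho)\le M\}.
\]
The functional $R$ is lower semicontinuous and each $\D_M$ is compact for uniform
convergence. Hence the $L^1$, $L^2$ and uniform topologies agree on $\D_M$. We put
$Q_\theta\rho=-\dv(F_\theta\rho)$.

Let $\theta(\cdot)$ be a measurable path in $\Theta$ with flow $\Phi_t$. Trajectories
cross $\{y=0\}$ only upwards. So the states which have not crossed by time $t$ have the
density
\[
 \rho_t(z)=\rho(\Phi_t^{-1}z)\det D\Phi_t^{-1}(z),\qquad z\in\overline\Omega .
\]

\begin{mlem}\label{lem_flux}
There are constants $c_0$ and $C$ such that, for every path and all
$\rho,\rho'\in\D$:
\begin{enumerate}[label=\roman*)]
\item $\rho_t\in\D$, $R(\rho_t)\le R(\rho)+c_0t$ and
$\rho_t=\rho+\int_0^tQ_{\theta(t')}\rho_{t'}\,dt'$. Moreover
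$\|Q_\theta\rho\|_\infty\le Ce^{R(\rho)}$.
\item The time and the place of the first crossing have the joint density
$m_t(x)=\gamma_{\theta(t)}(x)\rho_t(x,0)$.
\item $\|\rho_t-\rho'_t\|_1+\int_0^t\|m_{t'}-m'_{t'}\|_1\,dt'=\|\rho-\rho'\|_1$.
\end{enumerate}
\end{mlem}
\begin{proof}
The map $\Phi_t^{-1}$ is $e^{Ct}$-Lipschitz and sends $\overline\Omega$ into itself.
By Liouville's formula, its Jacobian is bounded by $e^{Ct}$ and is
$Cte^{Ct}$-Lipschitz. Supports spread at speed at most $\|F\|_\infty$. Together with
the continuity equation in $\Omega$, this gives i).

The map $(t,x)\mapsto\Phi_t^{-1}(x,0)$ is a locally Lipschitz bijection from
$(0,\infty)\times\R^n$ onto the set of points of $\Omega$ whose trajectory crosses.
Its time derivative is $-D\Phi_t^{-1}(x,0)F_{\theta(t)}(x,0)$ almost everywhere. Its
Jacobian therefore has modulus $\gamma_{\theta(t)}(x)\det D\Phi_t^{-1}(x,0)$, and the
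area formula gives ii). Finally, iii) is the conservation of mass for the initial
density $|\rho-\rho'|$.
\end{proof}

\subsection{Isaacs' Condition}
We use the integrated Isaacs condition of \cite{Wu25}, written for finitely many
points. For all finite families $z_i,p_i\in\R^{n+1}$ and $q_i\ge0$,
\begin{equation}\label{IC}
 \min_u\max_v\sum_i\big[p_i\cdot F+q_i\ell\big](z_i,u,v)
 =\max_v\min_u\sum_i\big[p_i\cdot F+q_i\ell\big](z_i,u,v).
\end{equation}
A function is \emph{separated} if it is the sum of a function independent of $v$ and a
function independent of $u$. Condition \eqref{IC} holds when $F$ and $\ell$ are
separated. We shall use the following classical result, in which NAD means
non-anticipative with delay.

\begin{mprps}[\cite{KS}, {\cite[Ch.~VIII]{BCD}}, {\cite[Sect.~5.1]{So}}]\label{prps_class}
Consider a finite-dimensional game with complete information. Suppose that the dynamics
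and the running cost are bounded, continuous and Lipschitz in the state, and satisfy
the pointwise Isaacs condition. Let the cost be discounted, or have a finite horizon
and a bounded Lipschitz terminal term. Then the game has a value in Borel NAD
strategies. In the discounted case, if both controls must be constant between
consecutive multiples of $h$, each player guarantees this value up to $o(1)$, as
$h\to0$, with a pure Borel strategy.
\end{mprps}

\begin{mlem}\label{lem_avg}
Let $G(\theta)=\int_\Omega\ell_\theta\rho+G_0(F_\theta)$, where $\rho\in\D$ and $G_0$
is continuous. The game on $[0,1]$ with cost $G\big(\int_0^1\theta(t)dt\big)$ has a
value in NAD strategies.
\end{mlem}
\begin{proof}
By Riemann sums and the Stone-Weierstrass theorem, $G$ is a uniform limit on $\Theta$
of functions $\sum_iq_i\ell_\theta(z_i)+G_1((F_\theta(z_i))_i)$, with $q_i\ge0$ and
$G_1$ bounded and Lipschitz. For such a function the game has the finite-dimensional
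state $(\int_0^tF_{\theta(t')}(z_i)dt')_i$. Proposition \ref{prps_class} applies by
\eqref{IC}.
\end{proof}

We denote this value by $\val^{\cl}G$. We also set
\[
 \val^+G=\min_u\max_vG(\theta_{uv}),\qquad \val^-G=\max_v\min_uG(\theta_{uv}),
\]
and we let $\val^{\ds}G$ be the value of $(u,v)\mapsto G(\theta_{uv})$ in mixed
actions.

\section{Strategies and Value Functions}
\subsection{Strategies}
A \emph{record} $\mathbf s$ is a finite or infinite sequence of dated messages
$(t_j,s_j)\in\R_+\times S$, in chronological order.

\begin{mdef}
A pure strategy of Player 1 is a Borel map $(v,\mathbf s)\mapsto
A(v,\mathbf s)\in\mathcal U$ with the following property for some delay $\tau>0$. For
every $t$, the restriction of $A(v,\mathbf s)$ to $[0,t]$ depends only on the signals
dated before $t$ and on the restriction of $v$ to $[0,t-\tau]$. A random strategy is a
Borel family $(A_\omega)$ of pure strategies with a common delay, indexed by a standard
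probability space. The strategies $B$ of Player 2 are defined in the same way.
\end{mdef}

Given $(A,B)$ and a record, induction over intervals of length $\tau$ yields a unique
pair of controls with $u=A(v,\mathbf s)$ and $v=B(u,\mathbf s)$. The play follows the
controls of the empty record until the first signal, then those of the updated record,
and so on. The expected cost $J(\rho,A,B)$ is the integral against $\rho$ of a Borel
function bounded by $\Lambda$. This defines it for every $\rho\in L^1_+(\Omega)$.

\subsection{Value Functions}
The upper and lower values in pure strategies are
\[
 V_N^+(\rho)=\inf_A\sup_BJ(\rho,A,B),\qquad V_N^-(\rho)=\sup_B\inf_AJ(\rho,A,B).
\]
Those in random strategies lie between them.

Besides this \emph{exact} game we consider two variants. Let $h>0$ and
$I_k=(kh,(k+1)h]$. In the \emph{clocked} game, a message produced during $I_k$ is
delivered and dated at time $(k+1)h$. In the \emph{discrete} game the same rule holds,
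and both controls must also be constant on each $I_k$. The latter is a repeated game
with simultaneous moves and public signals.

\begin{mdef}\label{def_val}
A number $w$ is
\begin{enumerate}[label=\roman*)]
\item the $+$-value (resp.\ $-$-value) if it is the upper (resp.\ lower) value of the
exact game both in pure and in random strategies;
\item the $\cl$-value if the upper and lower values of the clocked game, in pure
strategies, tend to $w$ as $h\to0$;
\item the $\ds$-value if the upper and lower values of the discrete game, in random
strategies, tend to $w$ as $h\to0$.
\end{enumerate}
\end{mdef}
In what follows $*$ is one of the symbols $+,-,\cl,\ds$. The $*$-value of
$\G_N(\rho)$, if it exists, is denoted by $V_N^*(\rho)$. All upper and lower values are
positively homogeneous and $\Lambda$-Lipschitz on $L^1_+(\Omega)$. It is thus enough to
study $*$-values on $\D$.

\subsection{The Game after the First Signal}
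For $m\in L^1_+(\R^n)$, the \emph{continuation game} $\G'_N(m)$ starts with $x$
distributed according to $m$ and with the message $\sigma(x)$ dated $0$. If $N=1$, the
state starts from $(x,0)$ and there is no other signal. If $N\ge2$, then $y$ is drawn
with density $r$ and $\G_{N-1}$ is played, with $\infty-1=\infty$. The cost
$J'(m,A,B)$ is linear and $\Lambda$-Lipschitz in $m$. Definition \ref{def_val} applies
to this game as well. We write $m_s\in\Delta(\R^n)$ for the conditional law of $x$
given $\sigma(x)=s$.

\begin{mlem}\label{lem_cont}
The game $\G'_1(m)$ has the $*$-value
\begin{equation}\label{Psi1}
 \Psi_1^*(m)=\int_SW(m_s)\,\sigma\sharp m(ds),
\end{equation}
where $W(\mu)$ is the value of the game without signals with initial law
$\mu\otimes\delta_0$. If $N\ge2$ and $\G_{N-1}$ has a $*$-value for every density, then
$\G'_N(m)$ has the $*$-value
\begin{equation}\label{PsiN}
 \Psi_N^*(m)=\sum_{s\in S}V^*_{N-1}\big((m\one_{\sigma=s})\otimes r\big).
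\end{equation}
This is of the form \eqref{Psi1}, with $W(\mu)=V_{N-1}^*(\mu\otimes r)$.
\end{mlem}
\begin{proof}
For $N\ge2$ the game splits into finitely many games, one for each message.

Let $N=1$. If $\mu$ has finite support, the game without signals is a game with
complete information for finitely many copies of \eqref{dyn}. Proposition
\ref{prps_class} applies to it by \eqref{IC}. The pseudo-distance
\[
 \sup_{u,v}\Big|\int J_0((x,0),u,v)\,(\mu-\mu')(dx)\Big|
\]
is continuous for weak convergence. So $W$ exists on $\Delta(\R^n)$ and is continuous.
Given $\eps>0$, partition $S$ into countably many Borel sets, on each of which $m_s$ is
$\eps$-close to a fixed measure with finite support. Finitely many of these sets carry
all the mass but $\eps$. On each of them a player uses an $\eps$-optimal strategy for
the corresponding measure. This guarantees \eqref{Psi1} up to $O(\eps)$, in the
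discrete game too if $h$ is small.
\end{proof}

Now fix $\rho\in\D$ and $T>0$. For $h\in(0,1]$ put
\begin{equation}\label{KM}
 K=\lceil T/h\rceil,\quad M=R(\rho)+c_0(T+1),\quad
 \mathcal M=\{\gamma_\theta\,\varrho(\cdot,0):\theta\in\Theta,\ \varrho\in\D_M\}.
\end{equation}
The set $\mathcal M$ is compact in $L^1_+(\R^n)$. In the exact game, $h$ is only an
auxiliary parameter. If $N\ge2$ we take $2h<t_*$.

Let $(A,B)$ be pure strategies, and let $\theta(t)$ and $\rho_t$ be generated by the
controls of the empty record. For $t\in I_k$ put
$\tilde m_t=\gamma_{\theta(t)}\rho_{kh}(\cdot,0)$. If the first crossing occurs at
$t\in I_k$ with message $s$, the controls up to time $(k+2)h$ are determined by
$(t,s)$. Freeze this history and restart time at $(k+2)h$. As $s$ varies, this turns
$A$ and $B$ into strategies $A^t$ and $B^t$ of the continuation game. They have the
same delays as $A$ and $B$ and are Borel in $t$. In the two variants they depend on $t$
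only through $k$.

\begin{mlem}\label{lem_split}
In the exact game and in both variants, as $h\to0$ and uniformly in $(A,B)$,
\[
 \Big|J(\rho,A,B)-\sum_{k<K}e^{-\lambda kh}\int_{I_k}\Big[\int_\Omega\ell_{\theta(t)}\rho_{kh}
 +J'(\tilde m_t,A^t,B^t)\Big]dt\Big|\le\Lambda e^{-\lambda T}+o(1).
\]
\end{mlem}
\begin{proof}
If there is no crossing before $Kh$, the cost incurred after $Kh$ is at most
$\Lambda e^{-\lambda T}$ in modulus. By Lemma \ref{lem_flux}, the rest of the cost is
\[
 \int_0^{Kh}e^{-\lambda t}\Big[\int_\Omega\ell_{\theta(t)}\rho_t
 +\int_{\R^n}C_t(x)m_t(x)\,dx\Big]dt,
\]
where $C_t(x)$ is the expected cost from time $t$ on, discounted to $t$, after a first
crossing at $(t,x)$.

We claim that $\int C_tm_t=J'(m_t,A^t,B^t)+o(1)$. The interval $[t,(k+2)h]$ contributes
$O(h)$ to the cost and to the discount factor. If $N=1$, the state at time $(k+2)h$ is
within $O(h)$ of $(x,0)$, and the later controls are those generated by $(A^t,B^t)$ and
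$\sigma(x)$. The claim then follows from the uniform continuity of $J_0$.

Let $N\ge2$. For each $s$, the density at time $(k+2)h$ is obtained by transporting
$(m_t\one_{\sigma=s})\otimes r$ during a time at most $2h$, with controls that depend
only on $(t,s)$. These initial densities lie in a compact subset of $L^1_+(\Omega)$.
Transport does not increase $L^1$ distances, and multiples of elements of $\D$ are
dense. So Lemma \ref{lem_flux} i) shows that they move by $o(1)$ in $L^1$, uniformly.
This proves the claim.

Finally, replacing $\rho_t$ by $\rho_{kh}$ and $e^{-\lambda t}$ by $e^{-\lambda kh}$
produces an error $O(h)$.
\end{proof}

\section{Hamilton-Jacobi-Isaacs Equations with a Flux Term}
Let $\Psi:L^1_+(\R^n)\to\R$ be positively homogeneous and $\Lambda$-Lipschitz. For
homogeneous functions we use the norm $\|\Psi\|=\sup_{\|m\|_1=1}|\Psi(m)|$. For
$\rho\in\D$ and $p\in L^2(\Omega)$ put
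\[
 L(\rho,\theta)=\int_\Omega\ell_\theta\rho+\Psi\big(\gamma_\theta\,\rho(\cdot,0)\big),\qquad
 G(\rho,p,\theta)=\langle p,Q_\theta\rho\rangle+L(\rho,\theta).
\]
We study the equation
\begin{equation}\label{HJI}
 \lambda w(\rho)=H^*\big(\rho,Dw(\rho)\big)\ \text{ on }\D,\qquad
 H^*(\rho,p)=\val^*G(\rho,p,\cdot).
\end{equation}
In this section we write $H$ for $H^*$.

For $\pi\in\Delta(\Theta)$, let $L(\rho,\pi)$, $G(\rho,p,\pi)$ and $Q_\pi$ be the
$\pi$-averages. A density evolves under $\pi$ as it does under the barycenter of $\pi$.
All four Hamiltonians can be written as
\begin{equation}\label{infsup}
 H(\rho,p)=\inf_a\sup_bG(\rho,p,\pi_{ab}),
\end{equation}
with a family $(\pi_{ab})$ that does not depend on $(\rho,p,\Psi)$. For
$*=+,-,\cl,\ds$, the index $a$ is respectively a point of $\U$, a map $\V\to\U$, an NAD
strategy on $[0,1]$, and an element of $\Delta(\U)$.

On $\D_M\times\Theta$, the function $Q_\theta\rho$ is bounded in $L^2$ and continuous
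in the sense of distributions, hence weakly continuous. So $G$ is continuous on
$\D_M\times L^2\times\Theta$, and $H$ is continuous on $\D_M\times L^2$. For
$q=\rho-\rho'$, an integration by parts gives
\[
 \langle q,Q_\theta q\rangle=-\frac12\int_\Omega q^2\dv F_\theta
 -\frac12\int_{\R^n}\gamma_\theta(x)\,q(x,0)^2dx\le c_1\|q\|_2^2 .
\]
Hence there is a modulus $\mathfrak m_M$ such that, for $\rho,\rho'\in\D_M$ and
$\kappa>0$,
\begin{equation}\label{struct}
 H\Big(\rho,\frac{\rho-\rho'}\kappa\Big)-H\Big(\rho',\frac{\rho-\rho'}\kappa\Big)
 \le c_1\frac{\|\rho-\rho'\|_2^2}{\kappa}+\mathfrak m_M(\|\rho-\rho'\|_2).
\end{equation}

\subsection{Viscosity Solutions}
\begin{mdef}
Let $w:\D\to\R$ be bounded and continuous for the $L^1$ norm. It is a subsolution of
\eqref{HJI} if, for all $\varphi\in C^1(L^2(\Omega))$ and $\delta>0$,
\[
 \lambda w(\rho)\le H(\rho,D\varphi(\rho))+c_0\delta
\]
at every maximum point of $w-\varphi-\delta R$ on $\D$. It is a supersolution if
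$\lambda w(\rho)\ge H(\rho,D\varphi(\rho))-c_0\delta$ at every minimum point of
$w-\varphi+\delta R$. It is a viscosity solution if it is both.
\end{mdef}

\begin{mprps}\label{prps_comp}
If $w_1$ is a subsolution and $w_2$ is a supersolution, then $w_1\le w_2$.
\end{mprps}
\begin{proof}
The function
\[
 w_1(\rho)-w_2(\rho')-\frac{\|\rho-\rho'\|_2^2}{2\kappa}-\delta R(\rho)-\delta R(\rho')
\]
has a maximum point $(\rho,\rho')$ in a set $\D_M^2$, with $M$ independent of $\kappa$.
By compactness and upper semicontinuity, $\|\rho-\rho'\|_2^2/\kappa\to0$ as
$\kappa\to0$. The two viscosity inequalities and \eqref{struct} give
$\lambda(w_1(\rho)-w_2(\rho'))\le2c_0\delta+o(1)$. Comparing with the diagonal, we
obtain $w_1-w_2-2\delta R\le2c_0\delta/\lambda$ on $\D$. Now let $\delta\to0$.
\end{proof}

\begin{mprps}\label{prps_exist}
Equation \eqref{HJI} has a unique viscosity solution $w$, and $|w|\le\Lambda$. Let $w'$
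be the solution for another function $\Psi'$. If no trajectory from the support of
$\rho$ can cross before time $t_0\ge0$, then
\begin{equation}\label{stab}
 |w(\rho)-w'(\rho)|\le e^{-\lambda t_0}\|\Psi-\Psi'\|\,\|\rho\|_1 .
\end{equation}
Moreover, with a supremum over piecewise constant paths $(\pi_t)$ in $\Delta(\Theta)$,
\begin{equation}\label{frozen}
 |\lambda w(\rho)-H(\rho,0)|\le\sup\int_0^\infty\lambda e^{-\lambda t}
 \big|L(\rho_t,\pi_t)-L(\rho,\pi_t)\big|\,dt .
\end{equation}
\end{mprps}
\begin{proof}
Consider the scheme
\begin{equation}\label{scheme}
 w_h(\rho)=\inf_a\sup_b\Big\{\int_0^he^{-\lambda t}L(\rho_t,\pi_{ab})\,dt
 +e^{-\lambda h}w_h(\rho_h)\Big\},
\end{equation}
where $\rho_t$ evolves under $\pi_{ab}$. Let $e(t)=\|\rho_t-\rho'_t\|_1$ for two
densities evolving under the same $\pi$. Lemma \ref{lem_flux} iii) gives
$|L(\rho_t,\pi)-L(\rho'_t,\pi)|\le\Lambda(\lambda e(t)-\dot e(t))$. So the right-hand
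side of \eqref{scheme} preserves the set of $\Lambda$-Lipschitz functions on
$(\D,\|\cdot\|_1)$ which vanish at $0$. It is a contraction for the uniform norm, and
has a fixed point $w_h$ in this set. Along a sequence $h\to0$, the $w_h$ converge to
some $w$, uniformly on each $\D_M$.

Let $\hat\rho$ maximize $w-\varphi-\delta R$. We make the maximum strict by adding
$\|\cdot-\hat\rho\|_2^2$ to $\varphi$. Let $\varrho$, which depends on $h$, maximize
$w_h-\varphi-\delta R$ on $\D_M$ with $M=R(\hat\rho)+1$. Then $\varrho\to\hat\rho$.
The maximal values converge too, so $R(\varrho)\to R(\hat\rho)$. For small $h$, every
trajectory from $\varrho$ therefore stays in $\D_M$ up to time $h$, and
\[
 w_h(\varrho_h)\le w_h(\varrho)
 +\int_0^h\langle D\varphi(\varrho_t),Q_{\pi_{ab}}\varrho_t\rangle\,dt+c_0\delta h .
\]
Insert this in \eqref{scheme} and divide by $h$. By uniform continuity on
$\D_M\times\Theta$, the limit is
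$\lambda w(\hat\rho)\le H(\hat\rho,D\varphi(\hat\rho))+c_0\delta$. The supersolution
property is proved in the same way. Uniqueness follows from Proposition
\ref{prps_comp}.

Iterating \eqref{scheme} shows that the fixed points for two running costs $L$ and $L'$
differ at $\rho$ by at most
$\sup\int_0^\infty e^{-\lambda t}|L-L'|(\rho_t,\pi_t)\,dt$. If $L'$ is built from
$\Psi'$, then $|L-L'|\le\|\Psi-\Psi'\|\,\|m_t\|_1$, and \eqref{stab} follows. If $L'$
is $L$ frozen at the initial density $\rho$, its fixed point is the constant
$H(\rho,0)/\lambda$, and \eqref{frozen} follows.
\end{proof}

\subsection{An Aiming Lemma}
The next lemma reduces the play before the first signal to finitely many auxiliary
games. For given controls, put $\bar\theta_k=h^{-1}\int_{I_k}\theta(t)dt$.

\begin{mlem}\label{lem_aim}
Let $w$ solve \eqref{HJI}. Let $\rho\in\D$, $T>0$ and $\eps>0$, and let $K,M$ be as in
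\eqref{KM}. There are finitely many pairs $(\rho^i,p^i)\in\D\times L^2$ and a Borel map
$\varrho\mapsto i(\varrho)$ on $\D_M$ with the following property. Put
$G_i=G(\rho^i,p^i,\cdot)$, $H_i=H(\rho^i,p^i)$ and $i_k=i(\rho_{kh})$. If $h$ is small
enough, then for all controls and all $\pi_k\in\Delta(\Theta)$ with barycenter
$\bar\theta_k$,
\begin{equation}\label{aim}
 \sum_{k<K}he^{-\lambda kh}\big[L(\rho_{kh},\pi_k)-G_{i_k}(\pi_k)+H_{i_k}\big]
 \le w(\rho)+\Lambda e^{-\lambda T}+\eps .
\end{equation}
There is a second such family for which the sum is at least
$w(\rho)-\Lambda e^{-\lambda T}-\eps$.
\end{mlem}
\begin{proof}
Let $\eta=\eps/(3T+5)$. For $\varrho\in\D_M$ set
\[
 \underline w(\varrho)=\min_{\varrho'\in\D}\Big\{w(\varrho')+\delta R(\varrho')
 +\frac{\|\varrho-\varrho'\|_2^2}{2\kappa}\Big\}\le w(\varrho)+\delta M .
\]
Every minimizer $\varrho'$ lies in $\D_{M+2\Lambda/\delta}$. As $\kappa\to0$ we have
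$\|\varrho-\varrho'\|_2\to0$, and then
$\|\varrho-\varrho'\|_2^2/2\kappa\le\delta M+o(1)$, uniformly in $\varrho$. Let
$\mathcal P$ be the set of pairs $(\varrho,p)$ with $p=(\varrho-\varrho')/\kappa$ for
some minimizer $\varrho'$. It is compact. The supersolution inequality at $\varrho'$
gives
$\lambda\underline w(\varrho)\ge\lambda w(\varrho')\ge H(\varrho',p)-c_0\delta$. By
\eqref{struct}, we can choose $\delta$ and then $\kappa$ so that
\[
 |\underline w-w|\le\eta\ \text{ on }\D_M,\qquad
 \lambda\underline w(\varrho)\ge H(\varrho,p)-\eta\ \text{ on }\mathcal P .
\]

Cover $\mathcal P$ by finitely many compact subsets $\mathcal P_i$ on which
$G(\cdot,\cdot,\theta)-H$ oscillates by at most $\eta$, for every $\theta$. Pick
$(\rho^i,p^i)\in\mathcal P_i$. Let $i(\varrho)$ be the first $i$ such that the
projection of $\mathcal P_i$ contains $\varrho$. These projections are compact, so this
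map is Borel.

Choose $p$ with $(\rho_{kh},p)\in\mathcal P_{i_k}$. Using the corresponding minimizer
as a competitor at $\rho_{(k+1)h}$, we get
\[
 \underline w(\rho_{(k+1)h})-\underline w(\rho_{kh})
 \le\langle p,\rho_{(k+1)h}-\rho_{kh}\rangle+O(h^2)
 =h\langle p,Q_{\bar\theta_k}\rho_{kh}\rangle+o(h).
\]
The error is uniform, by compactness. Hence, for small $h$,
\begin{align*}
 e^{-\lambda h}\underline w(\rho_{(k+1)h})-\underline w(\rho_{kh})
 &\le h\big[\langle p,Q_{\bar\theta_k}\rho_{kh}\rangle-H(\rho_{kh},p)+2\eta\big]\\
 &\le h\big[G_{i_k}(\pi_k)-H_{i_k}-L(\rho_{kh},\pi_k)+3\eta\big].
\end{align*}
Multiplying by $e^{-\lambda kh}$ and summing gives \eqref{aim}. The second family is
obtained in the same way from the subsolution inequality and from
$\max_{\varrho'}\{w(\varrho')-\delta R(\varrho')-\|\varrho-\varrho'\|_2^2/2\kappa\}$,
with $p=(\varrho'-\varrho)/\kappa$.
\end{proof}

\section{Characterization of the Value Functions}
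The following proposition takes the place of a dynamic programming principle at the
first signal.

\begin{mprps}\label{prps_step}
Suppose that $\G'_N(m)$ has a $*$-value $\Psi(m)$ for every $m$. Let $w$ be the
solution of \eqref{HJI} for this $\Psi$. Then $w(\rho)$ is the $*$-value of
$\G_N(\rho)$ for every $\rho\in\D$.
\end{mprps}
\begin{proof}
Fix $\rho$, $T$ and $\eps$. Partition $\mathcal M$ into finitely many Borel sets
$\mathcal M_j$ of diameter at most $\eps$, and pick $m^j\in\mathcal M_j$. For
$t\in I_k$ define $n_t\in\mathcal M$ and $\pi_k\in\Delta(\Theta)$ as follows.
\begin{itemize}
\item In the exact game, $n_t=\tilde m_t$, and $\pi_k$ is the law of $\theta(t)$ for
$t$ uniform on $I_k$.
\item In the two variants, $n_t=\gamma_{\bar\theta_k}\rho_{kh}(\cdot,0)$ and
$\pi_k=\delta_{\bar\theta_k}$.
\end{itemize}
In both cases $\pi_k$ has barycenter $\bar\theta_k$, and
\[
 \int_{I_k}\Big[\int_\Omega\ell_{\theta(t)}\rho_{kh}+\Psi(n_t)\Big]dt=hL(\rho_{kh},\pi_k).
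\]
In the variants, $(A^t,B^t)$ is constant on $I_k$. Since $J'$ is linear, $\tilde m_t$
can always be replaced by $n_t$ in Lemma \ref{lem_split}. Thus, up to
$\Lambda e^{-\lambda T}+o(1)$, the cost is the sum in \eqref{aim} plus $E_1+E_2$, where
\begin{align*}
 E_1&=\sum_{k<K}he^{-\lambda kh}\big[G_{i_k}(\pi_k)-H_{i_k}\big],\\
 E_2&=\sum_{k<K}e^{-\lambda kh}\int_{I_k}\big[J'(n_t,A^t,B^t)-\Psi(n_t)\big]dt .
\end{align*}
Player 1 uses the first family of Lemma \ref{lem_aim} and will obtain
$\E[E_1+E_2]\le C\eps$. Player 2 uses the second family and will obtain
$\E[E_1+E_2]\ge-C\eps$. Here $\E$ refers to the randomization of strategies, and $C$
depends only on $T$ and $\Lambda$. The proposition follows by taking $h$ small and
letting $\eps\to0$, then $T\to\infty$.

All the strategies that we construct have the same form. A player follows a
\emph{plan} which ignores signals. If the first crossing occurs at $t\in I_k$ with
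$k<K$, he switches at time $(k+2)h$ to a continuation strategy indexed by the $j$ such
that $n_t\in\mathcal M_j$. This index is a Borel function of the recorded date and of
the controls on $[0,(k+1)h]$. The result is therefore a strategy with positive delay.

\paragraph*{Step 1: $*=+$, Player 1 guarantees $w(\rho)$ with a pure strategy.}
Let $\hat u_i$ attain the minimum in $H_i=\min_u\max_vG_i(\theta_{uv})$. On $I_k$ the
plan plays a fixed control for a time $\eta h$, after which $i_k$ is known. It then
plays $\hat u_{i_k}$. For $\eta$ small, $G_{i_k}(\pi_k)\le H_{i_k}+\eps$, so
$E_1\le C\eps$.

As continuation strategies take pure strategies $A_j$ that guarantee $\Psi(m^j)+\eps$ in
$\G'_N(m^j)$. If $n_t\in\mathcal M_j$, then
$J'(n_t,A_j,B^t)\le\Psi(n_t)+(1+2\Lambda)\eps$. Hence $E_2\le C\eps$.

\paragraph*{Step 2: $*=+$, Player 2 has a reply to every random strategy.}
Let $(A_\omega)$ have delay $\tau$, and take $h\le\tau$. Choose Borel maps
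$\hat v_i:\U\to\V$ with $G_i(\theta_{u\hat v_i(u)})\ge H_i$ for all $u$. On $I_k$ the
plan plays a fixed control for a time $\eta_k$, and then
\[
 v(t)=\hat v_{i_k}\big(u(t-\eta_k)\big).
\]
We choose $\eta_0,\dots,\eta_{K-1}\in(0,h)$ one after the other. Since $h\le\tau$, the
control $u$ on $I_k$ for the empty record is determined by $\omega$ and
$\eta_0,\dots,\eta_{k-1}$. By continuity of translations and dominated convergence,
\[
 \E\int_{kh+\eta}^{(k+1)h}\dist\big(u(t),u(t-\eta)\big)\,dt\longrightarrow0
 \qquad\text{as }\eta\to0 .
\]
The $G_i$ are uniformly continuous. So a small $\eta_k$ gives
$\E[G_{i_k}(\pi_k)-H_{i_k}]\ge-\eps$, and thus $\E E_1\ge-C\eps$.

The plan now determines $n_t$ and $A^t_\omega$, whatever Player 2 does after switching.
Consider the measures
\[
 \nu_j(dt,d\omega)=\sum_{k<K}e^{-\lambda kh}\one_{\{t\in I_k,\ n_t\in\mathcal M_j\}}
 \,dt\,\mathbb P(d\omega).
\]
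If $\nu_j\ne0$, the family $(A_\omega^t)$, with $(t,\omega)$ drawn from the
normalization of $\nu_j$, is a random strategy of the continuation game with delay
$\tau$. Since $\Psi(m^j)$ is the upper value in random strategies, there is a pure
strategy $B_j$ with
\[
 \int\big[J'(m^j,A_\omega^t,B_j)-\Psi(m^j)+\eps\big]\,d\nu_j\ge0 .
\]
With these continuation strategies, $\E E_2\ge-C\eps$. This settles the case $*=+$.
Exchanging the players settles the case $*=-$.

\paragraph*{Step 3: $*=\cl$ and $*=\ds$.}
We treat Player 1; the argument for Player 2 is symmetric. For all small $h$ and all
$j$, he has a continuation strategy that guarantees $\Psi(m^j)+\eps$. In the discrete
game it is random, and we draw it independently of the plan. As in Step 1,
$\E E_2\le C\eps$ against every pure $B$.

In the clocked game, the plan again waits for a time $\eta h$ on $I_k$. On the rest of
$I_k$ it plays an $\eps$-optimal strategy of the game of Lemma \ref{lem_avg} for
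$G_{i_k}$, rescaled in time. Then $\bar\theta_k=\eta\theta'+(1-\eta)\theta''$, with
$\theta',\theta''\in\Theta$ and $G_{i_k}(\theta'')\le H_{i_k}+\eps$. For $\eta$ small,
uniform continuity gives $E_1\le C\eps$.

In the discrete game, $i_k$ is known at time $kh$. The plan draws the control on $I_k$
from an optimal mixed action for $G_{i_k}$. The control of Player 2 on $I_k$ does not
depend on this draw, so $\E E_1\le0$.
\end{proof}

\begin{mthm}\label{thm_char}
Let Assumptions \ref{ass} and Isaacs' condition \eqref{IC} hold, and let
$*\in\{+,-,\cl,\ds\}$. Then $\G_N(\rho)$ has a $*$-value for every
$\rho\in L^1_+(\Omega)$. In particular, random strategies change neither $V_N^+$ nor
$V_N^-$. Moreover:
\begin{enumerate}[label=\roman*)]
\item If $N<\infty$, the restriction of $V_N^*$ to $\D$ is the unique viscosity
solution of \eqref{HJI} with $\Psi=\Psi_N^*$, given by \eqref{Psi1} or \eqref{PsiN}.
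\item $V_\infty^*$ is the only positively homogeneous and $\Lambda$-Lipschitz function
$V$ on $L^1_+(\Omega)$ which is a viscosity solution of \eqref{HJI} with
\[
 \Psi(m)=\sum_{s\in S}V\big((m\one_{\sigma=s})\otimes r\big).
\]
It is the limit of $V_N^*$ as $N\to\infty$.
\end{enumerate}
\end{mthm}
\begin{proof}
For finite $N$, use induction with Lemma \ref{lem_cont} and Proposition
\ref{prps_step}.

Under the same strategies, $\G_N$ and $\G_\infty$ coincide until the $N$-th crossing,
which cannot occur before $(N-1)t_*$. Their costs differ by at most
$2\Lambda e^{-\lambda(N-1)t_*}\|\rho\|_1$. This holds in the variants too, uniformly in
$h$. Hence $\G_\infty$ has the $*$-value $\lim_NV_N^*$, and
$\|\Psi_N^*-\Psi_\infty^*\|\to0$. By \eqref{stab} with $t_0=0$, the function
$V_\infty^*$ solves the equation in ii).

Let $V,V'$ be two functions as in ii), with flux terms $\Psi,\Psi'$. By homogeneity and
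density, \eqref{stab} holds with $t_0=t_*$ for all $\rho\in L^1_+(\Omega)$ supported in
$\{y\le-y_*\}$. Therefore $\|\Psi-\Psi'\|\le e^{-\lambda t_*}\|\Psi-\Psi'\|$. So
$\Psi=\Psi'$ and $V=V'$.
\end{proof}

\begin{mrmk}
The strategies of \cite{Wu25} also react to signals with a delay. In the exact game,
the strategies constructed above wait at least $h$ after the signal. The same induction
therefore gives the same $V_N^\pm$ under that convention.
\end{mrmk}

\section{Existence of Value}
Fix $(u_0,v_0)\in\U\times\V$ and put $\gamma_0=\gamma(\cdot,u_0,v_0)$. The following
condition does not depend on this choice.
\begin{enumerate}[label=(C)]
\item There are a Borel partition $S=S_1\cup S_2\cup S_3$ and a Borel function
$\gamma_1$ on $S\times\U\times\V$ such that, for almost every $x\in\R^n$:
\begin{itemize}
\item if $\sigma(x)\in S_1$, then $\gamma(x,\cdot,\cdot)$ does not depend on $u$;
\item if $\sigma(x)\in S_2$, then $\gamma(x,\cdot,\cdot)$ does not depend on $v$;
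\item if $\sigma(x)\in S_3$, then $\gamma(x,u,v)=\gamma_0(x)\gamma_1(\sigma(x),u,v)$
for all $(u,v)$.
\end{itemize}
\end{enumerate}
In words, for each message at most one player has an instantaneous influence on the
posterior.

\begin{mthm}\label{thm_crit}
Let $F$, $\sigma$, $N$ and $r$ satisfy Assumptions \ref{ass}, and let $F$ be separated.
The following statements are equivalent.
\begin{enumerate}[label=\roman*)]
\item For every $\lambda>0$, every separated $\ell$ as in Assumptions \ref{ass} and
every density $\rho$, the game $\G_N(\rho)$ has a value in pure strategies.
\item The same holds in random strategies.
\item Condition {\rm(C)} holds.
\end{enumerate}
\end{mthm}
Statements i) and ii) are equivalent by Theorem \ref{thm_char}. The other two
implications are proved in the next two subsections.

\subsection{Sufficiency}
Let $\Psi$ have the form \eqref{Psi1}. Then
$\Psi(m)=\sum_{j=1}^3\Psi(m\one_{\sigma\in S_j})$. Fix $\rho\in\D$ and put
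$m^0=\gamma_0\rho(\cdot,0)$. Multiplying a measure by a positive function of
$\sigma(x)$ does not change its conditional laws. Under (C) we thus have
\begin{equation}\label{linear}
 \Psi\big(\gamma_\theta\rho(\cdot,0)\one_{\sigma\in S_3}\big)
 =\int_{\{\sigma\in S_3\}}W(m^0_{\sigma(x)})\,\gamma_\theta(x)\rho(x,0)\,dx
\end{equation}
for convex combinations $\theta$ of the $\theta_{uv}$, and by continuity for all
$\theta\in\Theta$.

\begin{proof}[Proof of Theorem \ref{thm_crit}, iii) implies i)]
Let $N$ be finite. We have $\Psi_N^+=\Psi_N^-$, by Lemma \ref{lem_cont} if $N=1$ and by
induction otherwise. Split $\Psi(\gamma(\cdot,u,v)\rho(\cdot,0))$ into its three parts.
The first does not depend on $u$, and the second does not depend on $v$. The third is
separated by \eqref{linear}. So $G(\rho,p,\theta_{uv})$ is separated and $H^+=H^-$.
Theorem \ref{thm_char} gives $V_N^+=V_N^-$. For $N=\infty$, pass to the limit.
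\end{proof}

When only the third alternative of (C) occurs, separation is not needed.

\begin{mcor}
Under Assumptions \ref{ass} and \eqref{IC}, if {\rm(C)} holds with $S_3=S$, then
$V_N^+=V_N^-=V_N^{\cl}=V_N^{\ds}$. This applies when $\gamma$ does not depend on $x$,
when $\gamma$ does not depend on the controls, and when $N=1$ and $\sigma(x)=x$.
\end{mcor}
\begin{proof}
By induction the four flux terms coincide. If $p$ is smooth with compact support in
$\Omega$, then $\langle p,Q_\theta\rho\rangle=\int F_\theta\cdot\nabla p\,\rho$. Such
$p$ are dense in $L^2$. By \eqref{linear}, every $G(\rho,p,\cdot)$ is therefore a
uniform limit on $\Theta$ of functions
$\sum_i[p_i\cdot F_\theta(z_i)+q_i\ell_\theta(z_i)]$ with $q_i\ge0$. So it is affine,
and by \eqref{IC} it has a saddle point on $\U\times\V$. The constant saddle controls
are optimal in each of the four games that define $\val^*$. The four equations thus
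coincide. For $N=\infty$, pass to the limit.
\end{proof}

\subsection{Necessity}
We let Player 2 bet on a function of the state after the first signal, and we let
$\lambda$ tend to infinity. For $\psi\in C_c^\infty(\R^n)$ put
\[
 \Psi_\psi(m)=\int_S\Big|\int\psi\,dm_s\Big|\,\sigma\sharp m(ds).
\]
This is the total variation of $\sigma\sharp(\psi m)$, so it is Lipschitz on
$L^1_+(\R^n)$.

Let $\ell_1\in C(\U)$ and $\ell_2\in C(\V)$. Let $b:\V\to[-1,1]$ be continuous and take
both values $\pm1$. Consider the separated cost
\begin{equation}\label{bet}
 \ell(z,u,v)=\ell_1(u)+\ell_2(v)+\lambda\chi(y)\psi(x)b(v),
\end{equation}
where $\chi:\R\to[0,1]$ is smooth. If $N=1$, we take $\chi=0$ for $y\le0$ and $\chi=1$
for $y\ge\lambda^{-2}$. If $N\ge2$, we take $\chi=0$ for $y\ge-y_*/3$ and $\chi=1$ for
$y\le-2y_*/3$.

\begin{mlem}\label{lem_imp}
Let $F$ be separated and let $\ell$ be given by \eqref{bet}. Let $\rho\in\D$, with
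support in $\{y\ge-y_*/4\}$ if $N\ge2$. Then, as $\lambda\to\infty$,
\[
 \lambda V_N^*(\rho)=\val^*\Big[\theta\mapsto\int_\Omega\ell_\theta\rho
 +\Psi_\psi\big(\gamma_\theta\rho(\cdot,0)\big)\Big]+O(1/\lambda).
\]
For $\theta=\theta_{uv}$, the integral equals $(\ell_1(u)+\ell_2(v))\|\rho\|_1$.
\end{mlem}
\begin{proof}
The constant $\Lambda$ stays bounded as $\lambda\to\infty$. Below, $C$ and $t_1>0$ do
not depend on $\lambda$. In the continuation game there is no new signal before $t_1$,
and $\chi(y(t))=1$ for $C\lambda^{-2}\le t\le t_1$. The cost of a play starting from $x$
is therefore
\[
 \psi(x)\int_0^{t_1}\lambda e^{-\lambda t}b(v(t))\,dt+O(1/\lambda).
\]
On $[0,t_1]$ the control $v$ depends on $x$ only through $\sigma(x)$. So the expected
cost is at most $\Psi_\psi(m)+C\|m\|_1/\lambda$. Player 2 obtains at least
$\Psi_\psi(m)-C\|m\|_1/\lambda$ by playing, after the message $s$, a constant control
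for which $b(v)=\pm1$ has the sign of $\int\psi\,dm_s$. Hence
$\|\Psi_N^*-\Psi_\psi\|\le C/\lambda$.

If $t_1$ is small, $\chi$ vanishes on the support of $\rho_t$ for $t\le t_1$. Lemma
\ref{lem_flux} i) then gives
\[
 |L(\rho_t,\pi)-L(\rho,\pi)|\le Cte^{Ct}+C\lambda\one_{t>t_1}.
\]
By Theorem \ref{thm_char} and \eqref{frozen},
$\lambda V_N^*(\rho)=H^*(\rho,0)+O(1/\lambda)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_crit}, i) implies iii)]
Suppose that (C) fails. Since $F$ is separated,
$\gamma(\cdot,u,v)=\gamma_0(1+\xi_u+\zeta_v)$, where
\[
 \xi_u=\frac{\gamma(\cdot,u,v_0)}{\gamma_0}-1,\qquad
 \zeta_v=\frac{\gamma(\cdot,u_0,v)}{\gamma_0}-1 .
\]
Let $\mu$ be a Gaussian density on $\R^n$, with conditional laws $\mu_s$.

\paragraph*{Step 1: choice of two controls.}
Let $u$ and $v$ range over countable dense sets. Let $S_1$ be the set of $s$ for which
all the $\xi_u$ vanish $\mu_s$-a.e. Let $S_2$ be the set of the remaining $s$ for which
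all the $\zeta_v$ vanish $\mu_s$-a.e., and let $S_3$ be the rest. If all the $\xi_u$
and $\zeta_v$ were $\mu_s$-a.e.\ constant for almost every $s\in S_3$, then (C) would
hold with $\gamma_1(s,u,v)=\int(1+\xi_u+\zeta_v)\,d\mu_s$. So there are $u_1$, $v_1$
and a set $S'$ of positive $\sigma\sharp\mu$-measure with the following property. For
$s\in S'$, neither $\xi=\xi_{u_1}$ nor $\zeta=\zeta_{v_1}$ is zero in $L^1(\mu_s)$, and
one of them is not constant. In particular $u_1\ne u_0$ and $v_1\ne v_0$.

\paragraph*{Step 2: choice of the bet and of the prior.}
For $s\in S'$ and $\psi\in C_c^\infty(\R^n)$, put
$(X_0,X_1,X_2)=\int\psi\,(1,\xi,\zeta)\,d\mu_s$ and
\[
 D_s(\psi)=|X_0+X_1+X_2|-|X_0+X_2|-|X_0+X_1|+|X_0| .
\]
This is symmetric in $\xi$ and $\zeta$, so suppose that $\xi$ is not constant. Then
$X_0$ and $X_0+X_1$ are independent linear forms in $\psi$, and we can choose $\psi$
with $X_0>0>X_0+X_1$. After a small perturbation, $X_2\ne0$ as well. The function
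$t\mapsto|t+X_1|-|t|$ is nonincreasing, and is strictly decreasing near $X_0$. Hence
$D_s(\psi)\ne0$.

This inequality is stable under uniform perturbations of $\psi$, so $\psi$ can be taken
in a fixed countable set. There are thus one function $\psi$ and a Borel set
$S''\subset S'$ of positive measure on which $D_s(\psi)$ has a constant nonzero sign.
Put $m=\one_{\sigma\in S''}\,\mu/\gamma_0$ and
$P(u,v)=\Psi_\psi(\gamma(\cdot,u,v)m)$. Then
\[
 D:=P(u_1,v_1)-P(u_0,v_1)-P(u_1,v_0)+P(u_0,v_0)
 =\int_{S''}D_s(\psi)\,\sigma\sharp\mu(ds)\ne0 .
\]
We keep $D\ne0$ if we replace $m$ by a close Lipschitz approximation with compact
support and multiply it by a positive constant. We may therefore assume that
$m=\rho(\cdot,0)$ for a probability density $\rho$ as in Lemma \ref{lem_imp}.

\paragraph*{Step 3: reduction to matching pennies.}
The matrix $P(u_i,v_j)-(-1)^{i+j}D/4$ is the sum of a function of $i$ and a function of
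$j$. So there are continuous $\ell_1,\ell_2$ with
\[
 P(u_i,v_j)+\ell_1(u_i)+\ell_2(v_j)=(-1)^{i+j}D/4,\qquad i,j\in\{0,1\}.
\]
Add a large multiple of $\dist(u,\{u_0,u_1\})$ to $\ell_1$, and subtract a large
multiple of $\dist(v,\{v_0,v_1\})$ from $\ell_2$. Then
\[
 \min_u\max_v\,(P+\ell_1+\ell_2)>0>\max_v\min_u\,(P+\ell_1+\ell_2).
\]
By Lemma \ref{lem_imp}, $V_N^+(\rho)>0>V_N^-(\rho)$ for the cost \eqref{bet} and all
large $\lambda$.
\end{proof}

\subsection{An Example}
Take $n=1$, $N=1$ and a constant $\sigma$. Let $\psi\in C_c^\infty(\R)$ be odd, with
$|\psi|\le1$ and $\psi=1$ on $[1,2]$. Let $\U=\{-2,2\}$, $\V=\{-1,1\}$ and
\[
 \dot x=0,\qquad\dot y=4+\psi(x)(u+v),\qquad\ell=\lambda\chi(y)\psi(x)v,
\]
with $\chi$ as in \eqref{bet}. Let $\rho\in\D$ be a probability density which is even
in $x$, is supported in $\{1\le|x|\le2\}$, and satisfies $\int\rho(x,0)\,dx=1$. The
dynamics and the cost are smooth and separated.

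\begin{mcor}\label{cor_ex}
In this game,
\[
 \lim_{\lambda\to\infty}\lambda\,\big(V_1^{\cl},V_1^-,V_1^{\ds},V_1^+\big)(\rho)=(0,1,2,3).
\]
\end{mcor}
\begin{proof}
We apply Lemma \ref{lem_imp}. Here $\Psi_\psi(\gamma(\cdot,u,v)\rho(\cdot,0))=|u+v|$.
This is the matrix $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, whose
lower, mixed and upper values are $1$, $2$ and $3$. The game of Lemma \ref{lem_avg} has
the cost $|\int_0^1(u+v)\,dt|$. Player 1 has the larger speed, so with a small delay he
keeps this integral close to $0$.
\end{proof}

In particular, the clocked limit need not lie between the lower and the upper value.
Convex control sets do not restore the value either: with $\U=\V=[-1,1]$, the same
computation gives $\lambda V_1^-(\rho)\to0$ and $\lambda V_1^+(\rho)\to1$.

\end{document}
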